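# When the straight greedy algorithm for matroid covering has a constant ratio

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the following question: on which minor-closed classes of matroids does the straight greedy algorithm approximate the covering number within a constant factor? The *covering number* χ(M) of a loopless matroid M is the least number of independent sets whose union is the ground set. The *straight greedy algorithm* of [1] deletes a basis of the current matroid until nothing is left. Let g(M) be the largest number of rounds it can take. Its *performance ratio* on a class is the supremum of g(M)/χ(M) over the nonempty loopless members.

The worst ratio over all matroids is logarithmic [7], and [1] shows that it is already logarithmic for graphs of edge-arboricity 2. We know of no earlier description of the classes on which it is bounded. Our result (Theorem 4.1) is the following.

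> On a minor-closed class of matroids the ratio is bounded if and only if the class omits the cycle matroid of some outerplanar graph, the cycle matroid of some apex-forest, and some nested matroid. On every other minor-closed class the worst ratio in rank at most r is Θ(log r).

An *apex-forest* is a graph that becomes a forest when one vertex is deleted. No representability is assumed, and none of the three conditions can be dropped. The constants in the bounded case come from Ramsey's theorem and are very large.

The closest structural results concern graphs. Outerplanar graphs and apex-forests are the unavoidable minors of 2-connected graphs of large path-width [4, 11], and their infinite versions are unavoidable in infinitely edge-connected graphs [12]. For matroids, path-width does not decide our question, since uniform matroids have unbounded path-width and ratio 1. We work with fundamental graphs as in [10].

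## 2 Preliminaries

Matroids are finite. We write E(M) for the ground set, ρ for the rank function and cl for the closure. Put ρ(X|Y) = ρ(X∪Y) − ρ(Y). By submodularity,

(1) if Y′ ⊆ Y, then ρ(X|Y′) − ρ(X|Y) is nonnegative and nondecreasing in X.

A matroid is *k-sparse* if |X| ≤ kρ(X) for all X. This is equivalent to χ ≤ k [5]. For a matroid H on E put δ_H(Y) = ρ_H(E) − ρ_H(E−Y). The matroid intersection theorem [6] gives:

(2) if H and N are matroids on E and δ_H(Y) ≤ ρ_N(Y) for all Y, then some basis of H is independent in N.

A matroid is *nested* if it can be built from the empty matroid by adding coloops and free elements. Equivalently, it is transversal with a presentation that is a chain. Let N_t be the matroid on x₁, y₁, …, x_t, y_t whose bases are the t-sets containing at most i of the first 2i elements, for each i. It is isomorphic to its dual, by reversing the order. It is built by alternating the two operations, so every nested matroid is a minor of some N_t (see the proof of [3, Theorem 5.4]).

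Given a basis B of M, call its elements *rows* and the other elements *columns*. The *fundamental graph* G joins each column to the rows of its fundamental circuit. A set R of rows and a set C of columns form a *nonsingular pair* if (B−R)∪C is a basis. We use the following facts [10, Section 3].

- M and G have the same components. The dual of M has the same graph, with rows and columns exchanged.
- The minor M[X] = (M/(B−X))|X has basis B∩X and fundamental graph G[X]. Every minor, with any prescribed basis, arises in this way for some B. Replacing B∩X by another basis of M[X] gives a basis of M. We call this *rebasing at X*.
- If (R,C) is nonsingular, then G[R∪C] has a perfect matching. If G[R∪C] has exactly one perfect matching, then (R,C) is nonsingular.

By the last fact, if G is a forest then G and B determine M. The same fact allows us to *shorten* paths. Let a, w, w′, b be an induced path in which w and w′ have degree two. Rebasing at {w,w′} and then dropping these two vertices gives the graph G − w − w′ + ab. So an induced path whose inner vertices have degree two can be shortened until at most one inner vertex remains, with no other change to the graph.

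A basis is *adapted* to an ordered partition into *blocks* A₁, …, A_n if every A₁∪…∪A_i is spanned by its rows. Equivalently, no column has a neighbour in a later block. In that case

M[A_i] = (M|(A₁∪…∪A_i))/(A₁∪…∪A_{i−1}).

This minor is therefore the same for all adapted bases, and any union of bases of the M[A_i] is an adapted basis. Adaptedness survives merging consecutive blocks, and passing to M[X] for a union X of blocks.

A *run* of length h is a sequence Y₁, …, Y_h of disjoint nonempty sets of non-loops with Y_j ⊆ cl(Y_{j+1}) for j < h. The sets deleted by the greedy algorithm, in reverse order, form a run. A run is *strict* if also Y_{j+1} ∩ cl(Y_j) = ∅ for j < h.

## 3 Minors forced by a bad greedy cover

In this section we show that a large ratio forces a minor with a long strict run. We then show that a long strict run forces either N_t or a minor whose fundamental graph is a subdivision of a large binary tree.

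### 3.1 A strict run

We grow a small set T two elements at a time, keeping a long run in reserve. For a positive integer p, call (M,T) *p-rich* if ρ(T) ≥ 1 and there are a positive integer k and disjoint sets X₀, …, X_{pk} ⊆ E(M)−T such that

- (R1) M/T is k-sparse;
- (R2) X_{j−1} ⊆ cl(X_j∪T) for 1 ≤ j ≤ pk;
- (R3) T ⊆ cl(X₀−D) whenever |D| < pk.

For the next two lemmas, let (M,T) be 48p-rich with p ≥ ρ(T). Let k be as in the definition and put ℓ = 12pk, so that the sets are X₀, …, X_{4ℓ}. As in the theory of principal partitions [8], choose S ⊇ T∪X₀ to maximize |S| − 12kρ(S). Then M/S is 12k-sparse. Put

U = (X₁∪…∪X_{2ℓ}) − S.

Call a cocircuit of M|(S∪U) *light* if it meets S and has fewer than ℓ elements in U.

**Lemma 3.1** *There is a matroid H on S−T such that every basis of H meets every light cocircuit, and δ_H(Y) ≤ |Y|/(3k) for all Y.*

*Proof.* For A ⊆ S−T and D ⊆ U put W = W(A,D) = (S−T−A) ∪ (U−D). Then

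ρ(S|W) = ρ(T|W) + ρ(X₀|W∪T) + ρ(S|W∪T∪X₀).

By (R3), the first term vanishes when |A| < 4ℓ. So it is always at most p|A|/(4ℓ) = |A|/(48k). One of X₁, …, X_{2ℓ} has at most (|A|+|D|)/(2ℓ) elements outside W, and by (R2) this number bounds the second term. Comparing S with (S−A)∪X₀ shows that the third term is at most |A|/(12k). Hence

(3) ρ(S|W) ≤ |A|/(6k) + |D|/(2ℓ).

Let 𝒦 be any nonempty family of light cocircuits, and let A be the set of elements of S−T that lie in a member of 𝒦. Choose D to maximize ℓρ(S|W) − |D|. The maximum is nonnegative, so (3) gives ρ(S|W) ≤ |A|/(3k). Let N be the matroid on S with rank function X ↦ ρ(X|W).

Take K ∈ 𝒦. We have W−K = W(A, D∪(K∩U)) and |K∩U| < ℓ, so the choice of D gives ρ(S|W−K) = ρ(S|W). By (1), the rank function of N is also X ↦ ρ(X|W−K). The complement of K is a hyperplane of M|(S∪U) containing W−K. Therefore S−K is a proper flat of N.

It follows that N has positive rank, so A ≠ ∅, and that A contains no loop of N. Choose a nonempty P ⊆ A maximizing θ = |P|/ρ_N(P). Then θ ≥ 3k. For Y ⊆ P we have ρ_N(P−Y) ≥ |P−Y|/θ, and so δ_{N|P}(Y) ≤ |Y|/(3k). If K ∈ 𝒦 meets P, then every basis of N|P meets K, because S−K is a flat.

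Start with the family of all light cocircuits. Construct N|P, discard the cocircuits that meet P, and repeat until none is left. The sets P are disjoint. Let H be the direct sum of the matroids N|P, with the remaining elements of S−T as loops. □

**Lemma 3.2** *Suppose that Q ⊆ T does not span T. Then there are a minor M′ of M and a set T′ = T∪{y,y′} such that M′|T = M|T, the pair (M′,T′) is p-rich, and {y,y′} is a two-element circuit of M′/T that is independent in M′/Q.*

*Proof.* Since X₀ spans T, a basis of X₀ in M/Q is dependent in M/T. Let C be a smallest subset of S−T that is independent in M/Q and dependent in M/T. As M/T is loopless, |C| ≥ 2.

Take H from Lemma 3.1. By (R1), δ_H(Y) ≤ ρ(Y|T)/3 for all Y. Choose A with C ⊆ A ⊆ S−T to minimize ρ(A|T) − δ_H(A). Then

2δ_H(A) ≤ ρ(A|T) − δ_H(A) ≤ |C| − 1.

By (2), the contraction of H onto A has a basis Z₁ that is independent in M/T. Its size is δ_H(A), so |Z₁| + 1 < |C|. For Y ⊆ S−T−A, the choice of A gives

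δ_{H∖A}(Y) = δ_H(A∪Y) − δ_H(A) ≤ ρ(Y|T∪A).

By (2) again, H∖A has a basis Z₂ that is independent in M/(T∪A). The set Z₁∪Z₂ is a basis of H.

If c ∈ C lies in cl(T∪Z₁), then it lies in cl(Q∪Z₁). Otherwise Z₁∪{c} would contradict the minimality of C. So for C₁ = C − cl(T∪Z₁), (1) gives

ρ(C₁∪Z₁|Q) = ρ(C∪Z₁|Q) > ρ(C∪Z₁|T) = ρ(C₁∪Z₁|T).

Hence C₁ contains a circuit C₂ of M/(T∪Z₁) that is independent in M/(Q∪Z₁). By the definition of C₁ it is not a loop. Choose distinct y, y′ ∈ C₂.

The set Z₁∪(C₂−y′) lies in A and is independent in M/T. Its union with Z₂ is therefore independent in M/T. Extend this union to a basis Z∪{y} of S−T in M/T, where y ∉ Z. Put

M′ = (M/Z) ∖ (S−Z−T′).

Then M′|T = M|T. The assertions about {y,y′} hold once Z₁∪(C₂−{y,y′}) has been contracted. The rest of Z is independent in M/(T∪Z₁∪C₂), so contracting it preserves them.

It remains to check richness. We use 12k in place of k, with X′₀ = U and X′_j = X_{2ℓ+j} − S for 1 ≤ j ≤ ℓ. Since M′/T′ = M/S, conditions (R1) and (R2) hold. If (R3) fails, then Z∪(U−D) does not span S in M for some D with |D| < ℓ. Some light cocircuit then avoids Z. This is impossible, because Z contains a basis of H. □

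**Theorem 3.3** *For every h there is a constant c such that every nonempty loopless matroid M with g(M) ≥ cχ(M) has a minor with a strict run of length h.*

*Proof.* Put n = 2^h, p = 48ⁿn, c = 4p+1 and k = χ(M). Take a run of length ck, an element e of its first set, and T = cl({e}). Then |T| ≤ k. Also M/T is 2k-sparse, since |X| ≤ k(ρ(X|T)+1) ≤ 2kρ(X|T) for nonempty X ⊆ E(M)−T.

At least 4pk sets of the run avoid T, and each of them spans T. Let X₀ be the union of the first 2pk of these, and let X₁, …, X_{2pk} be the next ones. This shows that (M,T) is p-rich.

Put Y₁ = {e}. Suppose that Y₁, …, Y_j is a strict run inside the current set T, that Y_j spans T, and that ρ(T) = 2^{j−1}. Start with Q = ∅ and apply Lemma 3.2 repeatedly, adding y and y′ to Q each time. Each application raises ρ(Q) by two and ρ(T) by one. After 2^{j−1} applications Q spans T. It avoids cl(Y_j), so we may put Y_{j+1} = Q.

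Reaching Y_h takes fewer than n applications, and ρ(T) < n throughout. The choice of p permits all of them. □

### 3.2 Separating blocks

The next lemma is the only place where a nested minor is produced. It is related to an argument of Geelen and Nelson [9, Section 3], who obtain a uniform minor or a direct sum of parallel pairs from two disjoint bases.

**Lemma 3.4** *For all b, n, t there is an n′ with the following property. Let M have no N_t-minor, and let B be adapted to a partition into n′ blocks of size at most b. Then there are blocks J_i and unions of blocks H_i, occurring in the order J₁, H₁, …, J_n, H_n, such that, after each B∩H_i is replaced by a suitable basis of M[H_i], no edge of the fundamental graph joins a set listed before some H_i to a set listed after it.*

*Proof.* Label the elements of each block 1, 2, …, and put σ = b²t. Colour each set of at most 2σ+2 blocks by the labelled matroid M[X] on its union X, together with its set of rows. By Ramsey's theorem, we may pass to a subsequence of any prescribed length in which the colour depends only on the number of blocks. From now on, blocks are taken from this subsequence.

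For 1 ≤ s ≤ σ+1, let f(s) be the largest |R| for a nonsingular pair (R,C) with R inside s blocks and C inside s later blocks. The function f is nondecreasing.

Suppose first that f(σ+1) ≥ σ. Every subset of one side of a nonsingular pair forms a nonsingular pair with some subset of the other side. Using the pigeonhole principle twice, we find a nonsingular pair of t rows with one label α and t columns with one label β. By homogeneity,

(4) for q ≤ t, any q elements labelled α form a nonsingular pair with any q elements labelled β from later blocks.

Let x_i be the element labelled α in block 2i−1, and y_j the element labelled β in block 2j. Take i₁ < … < i_q ≤ t and j₁ < … < j_q ≤ t with i_l ≤ j_l for all l. We show by induction on q that the corresponding rows R and columns C form a nonsingular pair.

By induction, the first q−1 columns are independent in M/(B−R). Suppose that they span the last column. That column comes after all the other elements involved, so by homogeneity they span every y_j with j ≥ j_q. In particular they span y_{t+1}, …, y_{t+q}, contrary to (4).

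Thus every basis of N_t is a basis of M[{x₁,y₁,…,x_t,y_t}]. There are no other bases, because by adaptedness the first 2i elements have rank i. This is a forbidden minor.

Hence f(σ+1) < σ, and so f(s) = f(s+1) for some s ≤ σ. Choose the sets in the required order, with 2s blocks in each H_i. In H_i take a nonsingular pair (R,C) with |R| = f(s), where R lies in the first s blocks and C in the last s. Put B_i = (B−R)∪C.

If x is a row listed before H_i and y is a column listed after it, then (R∪{x}, C∪{y}) is not nonsingular. So x and y are nonadjacent with respect to B_i. The columns listed before H_i keep their fundamental circuits. Thus, if Y is the union of the listed sets other than H_i, the minor M[Y] defined by B_i is the direct sum of its parts before and after H_i.

By adaptedness, making all n exchanges gives a basis. It agrees with B_i outside Y, so it defines the same minor M[Y]. □

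Note that an initial union of blocks which splits no H_i keeps its number of rows, and so is still spanned by them. In particular, the graph on each J_i is unchanged.

### 3.3 A binary tree

An *n-spider* is a tree formed by a centre and n paths, called *legs*, that start at the centre and end at rows, called *feet*. Either the centre is a column and all legs have length one, or it is a row and all legs have length two.

**Lemma 3.5** *For every n, each connected matroid of sufficiently large rank has a minor with an n-spider as a fundamental graph.*

*Proof.* Delete columns from a fundamental graph, keeping it connected, until every column is a cut vertex. The graph is still large, so it has a vertex of degree at least n or a long induced path.

A column of degree at least n gives a spider directly. If a row c has neighbours y₁, …, y_n, choose a neighbour x_i of y_i that is separated from c by y_i. These vertices induce a spider. A path with rows at both ends is a fundamental graph of the cycle matroid of a fan. A long fan has a long circuit, and the fundamental graph of a circuit is a spider. □

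A *(0,n)-tree* is a single vertex, its root. A *(d+1,n)-tree* is formed from n disjoint (d,n)-trees by joining a new root to each old root by a new path with at most five inner vertices. A *(d,n)-scaffold* is a graph with a spanning (d,n)-tree such that every edge joins a vertex to one of its ancestors.

**Lemma 3.6** *For all t, d, n there is an h such that every matroid with a strict run of length h and no N_t-minor has a minor with a (d,n)-scaffold as a fundamental graph.*

*Proof.* We use two properties of a strict run. First, after an initial part is contracted, the rest is a strict run. Second, a component that meets the first set meets all the sets, and these intersections form a strict run. The rank of such a component is at least the length of the run.

The case d = 0 is trivial. Suppose that h₀ works for (d,n+1). We find a (d+1,n)-scaffold. Let b be two more than the largest order of a (d,n+1)-scaffold, and take n′ from Lemma 3.4 for b, 2n²+n and t.

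*Constructing the blocks.* We maintain a minor, again called M, and a set R, initially empty. Each unused set of the run spans R, and the unused sets form a strict run in M/R.

In each step we take the union V of the next few sets, a basis B_V of (M/R)|V, and a set A ⊆ V. We contract B_V−A, delete the rest of V−A, and append A to R as a block with rows B_V∩A. This preserves the restriction to the old R and both stated conditions. The rows form an adapted basis of M|R.

In the first step, Lemma 3.5 gives a block F whose graph is a spider with more than n′b feet.

We now add n′ blocks of size at most b, using h₀ sets of the run for each. Let P be the union of the blocks added so far after F, so that R = F∪P. Since |P| < ρ(F), there is a hyperplane Q of M|R containing P. Take x ∈ R−Q and put N = (M/Q)|(V∪{x}). Then x is not a loop of N, and N/x = (M/R)|V.

The first set of the run in V spans x, so one of its elements e lies in the same component of N as x. By induction, the component of N/x containing e has a minor with a (d,n+1)-scaffold K as a fundamental graph. Choose B_V so that K is an induced subgraph of the fundamental graph of N for B_V∪{x}.

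Take a shortest path from x to K. Among its vertices outside K, only the last has neighbours in K. Keep only K and this path. By shortening, which rebases inside V, we may assume that at most two vertices lie between x and K. Let A consist of K and these vertices.

The graph on A is connected and x has a neighbour in A. Thus, after the step, ρ(A|Q) > ρ(A|R). Since P ⊆ Q,

(5) ρ(A|P) > ρ(A|P∪F).

*Finding the root.* Restrict to the final R and apply Lemma 3.4 to the blocks after F. After rebasing, we have blocks J₁, …, J_{2n²+n} with no edges between them. Their graphs and the graph on F are unchanged, and columns of F have no neighbours outside F.

Each J_i has a neighbour in F. Otherwise, let P be the union of the blocks between F and J_i. Then P and the rows of J_i span J_i. The number of those rows is ρ(J_i|P∪F), contrary to (5).

If some row of F has neighbours in n of the J_i, call it p and keep those n blocks.

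Otherwise let p be the centre of the spider, and discard the fewer than n blocks adjacent to it. For each remaining J_i choose an adjacent foot z_i. Draw an arc from i to j ≠ i when z_i has a neighbour in J_j. All out-degrees are less than n, so the underlying graph is 2n-colourable and has n pairwise nonadjacent indices. Keep these blocks and the legs to their feet. The feet are distinct, and each is adjacent to only one kept block.

*Forming the scaffold.* In either case, consider a kept block, its scaffold K, and the root q of K. Take a shortest path from p to K within this block and its leg, if it has one. Let z be its last vertex outside K. There are at most four vertices between p and K, and z is the only path vertex outside K with neighbours in K. Discard the rest of the leg and of the block outside K.

If z is adjacent to q, continue the path from z to q. Otherwise z has a neighbour in one of the n+1 branches at q of the spanning tree of K. Continue by a shortest path from z to q through that branch, and discard the rest of the branch. The inner vertices of this continuation now have degree two, so we can shorten it until at most one remains.

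Now p is joined to q by a path with at most five inner vertices, and what remains of K can be pruned to a (d,n)-scaffold with root q. Doing this for all n blocks gives a (d+1,n)-scaffold with root p. □

**Lemma 3.7** *For all t, h there are d, n with the following property. If M has no N_t-minor and has a (d,n)-scaffold as a fundamental graph, then M has a minor with a subdivision of the complete binary tree of height h as a fundamental graph.*

*Proof.* We use the following pruning argument twice. Suppose that the leaves of a rooted tree have c colours and each branching vertex has at least cm children. Then we can keep m children at each surviving branching vertex so that all surviving leaves have one colour. To see this, work upwards and give each vertex a most frequent colour of its children.

Let ℓ be the number n′ of Lemma 3.4 for 2, h+1 and t. We choose d and m large in terms of ℓ and h, and then n large in terms of d and m.

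Colour each leaf by the ordered graph induced on its path from the root, with the branching vertices marked. After pruning, all these graphs agree and each branching vertex has m children. Number the positions on a path 1, …, ν from the root. Then ν > d, and any six consecutive positions less than ν include a branching position.

For i < ν, let φ(i) be the largest position adjacent to i. The edges iφ(i) form a tree rooted at ν. Since ν is large, this tree has large depth or large degree. So one of the following cases occurs.

*Case 1: there is a sequence i, φ(i), φ(φ(i)), … with 6h+1 terms.* These positions induce a path. Take one vertex at the first position and all its descendants at the other positions. They induce a tree that branches at least once in every six steps. It contains the required subdivision as an induced subgraph.

*Case 2: some position has 6ℓ earlier neighbours.* Call this position i_{ℓ+1}. Keeping every sixth neighbour gives i₁ < … < i_ℓ < i_{ℓ+1} with all gaps at least six. The hypothesis and conclusion are invariant under duality, so assume that positions i₁, …, i_ℓ hold rows.

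Form a rooted tree Θ, starting from one vertex at position i₁. A node u at position i_j has at least m descendants at position i_{j+1}. Set one of them aside, and choose at or below it a column y_u at position i_{ℓ+1}. If j < ℓ, let the other descendants be the children of u. Then u is adjacent to y_v exactly when u = v or u is an ancestor of v in Θ.

Along each path of Θ from the root to a leaf, the blocks {u,y_u} define a labelled minor with an adapted basis. By pruning, we may assume that Θ is a complete binary tree and that all these minors are copies of one labelled matroid N.

Apply Lemma 3.4 to N, and put L_i = J_i∪H_i for 1 ≤ i ≤ h+1. Let Γ be the new fundamental graph on their union. It has no edge between L_i and L_j when |i−j| ≥ 2. The old graphs on L_i and on L_i∪L_{i+1} were connected. Both bases are adapted to L₁, …, L_{h+1}, so they define the same minors on these sets. Hence these sets are also connected in Γ.

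Choose a copy of L₁ in Θ. Below each chosen copy of L_i with i ≤ h, choose two copies of L_{i+1}, one in each of the two subtrees under its lowest node. Pass to the minor on all chosen copies, and use the new rows in each copy.

Let V be the union of one copy and the copies above it. The old rows in V span V. So the restriction to V is a copy of some N[L₁∪…∪L_i], and the new rows in V form a basis of it. Consequently all the new rows together span the minor. Their number is unchanged, so they form a basis. Fundamental circuits of elements of V stay in V. Thus the new graph agrees with Γ along each chain of copies, and it has no edges between incomparable copies.

Finally, start at a vertex of L₁ in Γ. Follow a shortest path inside L₁ to a vertex with a neighbour in L₂, step to that neighbour, and continue in the same way until L_{h+1} is reached. This path is induced. Its copies induce a tree that contains the required subdivision. □

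Let Σ_h be the complete binary tree of height h with every edge subdivided once.

**Theorem 3.8** *For all t, h there is a constant c such that every nonempty loopless matroid M with g(M) ≥ cχ(M) has an N_t-minor or a minor with Σ_h as a fundamental graph.*

*Proof.* Suppose that there is no N_t-minor. Theorem 3.3 and Lemmas 3.6 and 3.7 give a minor whose fundamental graph is a subdivided complete binary tree of height 2h.

If a complete binary tree with a+b−1 levels is coloured red and blue, it contains a subdivided complete binary tree whose original vertices form a red levels or b blue levels. This follows by induction, applied to the two subtrees under the root. So we find a subdivided tree of height h whose original vertices are all rows or all columns. Each subdivided edge has an odd number of inner vertices, and shortening gives Σ_h. □

## 4 Performance ratio of the straight greedy algorithm

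We first describe three families of bad inputs. The first is of the kind given in [1]. In each, the ground set is Y₀∪…∪Y_h, where |Y_j| = 2^j and Y_j is a basis of Y₀∪…∪Y_j. The algorithm may therefore delete Y_h, …, Y₀ in turn and take h+1 rounds.

(a) *Outerplanar graphs.* Let Y₀ be one edge. For each edge uv of Y_j, add a new vertex adjacent to u and v. The new edges form Y_{j+1}.

(b) *Apex-forests.* Let Y₀ be one edge with an end a. For each existing vertex u ≠ a, add a new vertex adjacent to u and a. The new edges form Y_{j+1}. Deleting a leaves a tree.

(c) *Nested matroids.* Take the transversal matroid in which each element of Y_j can be matched to any of 1, …, 2^j.

Each of these matroids has rank 2^h and covering number at most 2. In (a) and (b), put the two edges added with each vertex into different forests. In (c), split each Y_j with j ≥ 1 into halves, and match each half to 2^{j−1}+1, …, 2^j.

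**Theorem 4.1** *Let 𝓜 be a class of matroids closed under minors and isomorphism. The straight greedy algorithm has bounded performance ratio on 𝓜 if and only if 𝓜 omits*

1. *the cycle matroid of some simple outerplanar graph,*
2. *the cycle matroid of some simple apex-forest, and*
3. *some nested matroid.*

*Otherwise its ratio on the members of rank at most r is Θ(log r).*

*Proof.* Suppose that one of the conditions fails. Then 𝓜 contains one of the three families above, so the ratio is Ω(log r). The matching upper bound is the usual one. If χ(M) = k and the rank is at most r, there are at most kr elements, and each round deletes at least a 1/k fraction of those remaining. So g(M) ≤ ⌈k ln r⌉ + k.

Now suppose that all three conditions hold and the ratio is unbounded. Some N_t lies outside 𝓜. By Theorem 3.8, for every h the class contains a matroid with fundamental graph Σ_h. This matroid is determined by whether the vertices of the original binary tree are rows or columns, and one of the two cases occurs for infinitely many h.

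Suppose that they are rows. Add to the binary tree a vertex adjacent to all its vertices, and take the star at the new vertex as a spanning tree. The fundamental graph is Σ_h, so our matroid is the cycle matroid of this graph. Every forest is a minor of a large binary tree, so every simple apex-forest is a minor of such a graph. This contradicts condition 2.

Suppose that they are columns. Take any triangulated polygon Δ. Turn each triangle into a quadrilateral by inserting one new edge at a corner, and glue the quadrilaterals along the old edges as in Δ. The old edges form a spanning tree of the resulting graph. Its fundamental graph is the incidence graph of the triangles and edges of Δ, which is a tree whose columns have degree three and whose rows have degree at most two. For large h it is an induced subgraph of Σ_h, with rows and columns preserved. Contracting the new edges gives back Δ, so the cycle matroid of Δ lies in 𝓜. Every simple outerplanar graph is a subgraph of a triangulated polygon, so this contradicts condition 1. □

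The algorithm and the covering number both behave quite differently on a matroid and on its dual. Nevertheless, we have the following.

**Corollary 4.2** *The ratio is bounded on a minor-closed class if and only if it is bounded on the class of its duals.*

*Proof.* By the preceding proof, the ratio is unbounded exactly when the class contains every N_t, or has every Σ_h as a fundamental graph of a member. This condition is invariant under duality. □

None of the three conditions can be dropped. The nested matroids omit the direct sum of two triangles, which is the cycle matroid of an outerplanar apex-forest. So they violate only condition 3. The minors of cycle matroids of outerplanar graphs omit U_{2,4} and the cycle matroid of K_{2,3}, so they violate only condition 1. Their duals violate only condition 2, since duality exchanges the two cases in the proof.

## 5 Applications

### 5.1 Graphic and representable matroids

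Uniform matroids are nested. So condition 3 holds automatically in any class that omits one of them, and we obtain the following.

**Corollary 5.1** *On a minor-closed class of matroids representable over a fixed finite field, the ratio is bounded if and only if conditions 1 and 2 hold.*

For edge-arboricity, the criterion can be stated in terms of the graphs themselves.

**Corollary 5.2** *On a minor-closed class of multigraphs, repeatedly deleting a maximal forest approximates the edge-arboricity of the loopless members within a constant factor if and only if the class omits a simple outerplanar graph and a simple apex-forest.*

*Proof.* Necessity follows from families (a) and (b). Conversely, if both are omitted, then the 2-connected members have bounded path-width [4, Theorem 1.3].

The path-width of a matroid is the least w for which some ordering has ρ(X) + ρ(E−X) − ρ(E) ≤ w on every initial segment X. It does not increase under minors. Listing the edges of each 2-connected component along a path-decomposition shows that the cycle matroids of our class have bounded path-width.

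The path-width of a binary matroid equals the linear rank-width of a fundamental graph [13], and the linear rank-width of a tree equals its path-width [2]. The trees Σ_h have unbounded path-width, so some Σ_h does not occur as a fundamental graph. Since graphic matroids omit U_{2,4}, they also omit some N_t. Now apply Theorem 3.8. □

### 5.2 Transversal matroids

In the scheduling problem of [1], unit jobs are assigned to eligible machines in rounds, and the greedy algorithm runs a maximum matching in each round. Two of our three families have direct scheduling forms.

Family (c) describes machines ordered by capability, where each job needs a certain minimum capability. In family (b), take the vertices other than a as machines and the edges as jobs, each eligible on its ends other than a. Every Y_j then matches onto the machines present at its stage, and two rounds suffice if each machine processes the edges added with it. Each job has at most two eligible machines, so algorithm FMA of [1] has ratio at most 2 on these inputs, while the greedy ratio is logarithmic.

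Theorem 4.1 gives a converse. If the greedy algorithm has unbounded ratio on any family of scheduling instances, then the minors of their transversal matroids include all of family (a), all of family (b), or all of family (c).
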